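# An Offline-Sampling Framework for Stochastic Lyapunov Certificates with Application to Long and Low-Risk Missions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline sampling enforces a chance constraint with disturbance samples that are drawn once, at design time. Guarantees on long-run cost or mission success also need a stochastic Lyapunov inequality, and a Lyapunov function computed from samples can overfit them. This paper shows that the inequality needs essentially no more samples than one chance constraint.

The plant is known and Lipschitz on a bounded domain, and its state is measured. It is driven by a disturbance with unknown law on a known set, and by a bounded parameter that may vary adversarially. Let $d$ be the total dimension of state, input and parameter. Suppose that some bounded function satisfies the inequality under a small state perturbation and for every law within a Hellinger-type distance $r$ of the true one. Then $\tilde O(d/r^2)$ independent samples yield, with high confidence, a stationary feedback and a function, nowhere larger, that satisfy it for the true law up to a prescribed residual. The range of the function, the residual and the perturbation size enter only through logarithms. The dependence on $r$ and on the state and input dimensions is optimal up to logarithms.

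For fixed $r$, the robustly optimal mission risk and average cost are thus matched, up to the residual, with a sample size polylogarithmic in the horizon and the inverse residual. The online controller is a table lookup. The offline computation is exponential in $d$.

**Index Terms.** Stochastic predictive control; chance constraints; offline sampling; stochastic Lyapunov functions; sample complexity.

## I. Introduction

Stochastic model predictive control (SMPC) accepts a small probability of constraint violation in exchange for lower cost. Its offline-sampling variant, due to Lorenzen et al. [1], replaces each chance constraint by linear constraints built from a fixed sample. Mammarella et al. [2] extended it to systems with both parametric uncertainty and additive noise, and ran it in real time on a spacecraft docking testbed. One attraction they point to is that such a design could work from experimental data.

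The scheme in [2] has three guarantees, and the samples deliver only one of them. A chance constraint of level $\epsilon$ in $d$ variables is certified by $\tilde O(d/\epsilon)$ samples. Recursive feasibility comes from known bounds on the uncertainty. The asymptotic performance bound comes from a Lyapunov argument. That argument assumes an inequality under the true law, and it needs a matrix depending on the probability that the shifted plan is infeasible to be positive definite. The resulting bound is not compared with what other controllers could achieve.

This paper asks whether one offline sample of about the same size can certify the Lyapunov inequality as well, for a controller that is close to optimal. The answer is yes. We prove it for general plants, and then apply it to average cost, docking with a deadline, and rare failures.

### A. Closed-Loop Certificates from One Offline Sample

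Supermartingale inequalities are a classical route to stochastic stability and safety [3], [4]. Checking one from data is easy when the function is fixed beforehand. The difficulty is to choose the function and the controller from the same data. Earlier work handles this in four main ways.

1. **Finite parametrizations.** The constraints in [1], [2], [5] concern finitely many decision variables. Scenario-based certificates, such as those of [6], are affine in finitely many coefficients. Optimality is then limited to the chosen class.
2. **Ambiguity sets that contain the true law.** Robust dynamic programming [7], [8] is then valid for any value function. Wasserstein balls with this property shrink at a rate that deteriorates with the disturbance dimension [9]. Interval abstractions [10] estimate transition probabilities cell by cell, so their errors accumulate as the grid is refined.
3. **Fresh samples for every stage or iteration** [11], [12]. The data requirement then grows with the horizon.
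4. **Generative-model methods.** Minimax rates are known for Markov decision processes [13], [14], most recently in [15], [16], and for turn-based games [17]. They bound an additive error relative to the true optimum. They are therefore polynomial in the inverse error and in the horizon or bias span.

We compare instead with certificates that tolerate a change of size $r$ in the disturbance law. Theorem 1 shows that every such certificate can be matched from $\tilde O(d/r^2)$ samples. The distance used is sensitive to small probabilities, and the residual costs only logarithms. The theorem therefore also covers risks far below the reciprocal of the sample size. To our knowledge, this guarantee is new.

The main step is a bisection that determines the certificate at all states simultaneously (Lemma 2). Each round uses one batch of samples and halves an error bound, however many Bellman iterations the round takes.

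Several ingredients are borrowed. Halving epochs and truncated updates are used for variance reduction in [13], [14]. Taking minima of supersolutions is the basic step of Perron's method. Our upper expectations are distortion risk measures [18]. The link between divergence balls and statistical guarantees is developed for static problems in [19], [20], and the cell abstraction follows symbolic control [21].

### B. Mission Requirements (Problem Setup)

In the rendezvous problem of [2], a chaser must stay in an approach corridor, respect thrust limits, and dock with little fuel. Three features of that problem shape our formulation.

First, mass variation and linearization error need not be independent over time, so we let them vary arbitrarily within known bounds. Second, a maneuver or a station-keeping phase may last longer than the available data record. Third, the acceptable failure probability may be too small for any failure to appear in the data.

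Section II presents the scheme and proves its guarantees. Section III gives the applications. Section IV proves a lower bound and shows that direct reuse of the samples fails. Section V concludes.

*Notation:* All norms are maximum norms, and $\mathbf 1_E$ is the indicator of $E$. For a function $h$ on $\mathbb R^n$ and $\rho>0$, let $h^\rho(y)=\sup\{h(y'):\|y'-y\|<\rho\}$. This function is lower semicontinuous, hence Borel. We set $h^0=h$ and $\inf\emptyset=\infty$. Inequalities, minima and maxima of functions are pointwise. The symbol $\tilde O$ hides logarithmic factors.

## II. Controller Design under Uncertainty and Random Noise

Consider the system
$$x_{k+1}=f(x_k,u_k,q_k,w_k)\tag{1}$$
with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb U\subset\mathbb R^m$, parameter $q_k\in\mathbb Q\subset\mathbb R^{n_q}$ and disturbance $w_k\in\mathbb W$. Put $d=n+m+n_q$. The model of [2] is $f=A(q)x+B(q)u+B_w(q)w$. Parameters that really are independent over time can be included in $w$, whose dimension plays no role.

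The system runs while its state lies in an operating set $\mathbb X$. It incurs a stage cost $\ell(x,u)$, which may have either sign.

**Assumption 1 (Known Plant).** The sets $\mathbb X,\mathbb U,\mathbb Q$ are nonempty and Borel, and their elements have norm at most $R$. The map $f$ is measurable in $w$ and $L$-Lipschitz on $\mathbb X\times\mathbb U\times\mathbb Q$ for every $w$ in the measurable space $\mathbb W$. The cost $\ell$ is $L$-Lipschitz. All these objects are known, and the state is measured.

Let $\vartheta(p)=\arcsin\sqrt p$. For two laws on $\mathbb W$, define
$$\operatorname{dist}(\nu,\mu)=\sup_E|\vartheta(\nu(E))-\vartheta(\mu(E))|.$$
If $\operatorname{dist}(\nu,\mu)\le\alpha$, then every event $E$ satisfies
$$|\nu(E)-\mu(E)|\le\alpha,\qquad \big|\sqrt{\nu(E)}-\sqrt{\mu(E)}\big|\le\alpha.\tag{2}$$
In particular, an event of probability zero can acquire probability at most $\alpha^2$.

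**Assumption 2 (Sampled Disturbance).** We are given $N$ independent samples from an unknown law $\mu$ on $\mathbb W$. Write $\mathcal P_\alpha=\{\nu:\operatorname{dist}(\nu,\mu)\le\alpha\}$. Let $(\mathcal F_k)$ be a filtration such that $\mathcal F_k$ contains the samples, $x_0$ and $w_0,\dots,w_{k-1}$. The conditional law of $w_k$ given $\mathcal F_k$ belongs to $\mathcal P_{\bar r}$, for a known $\bar r\ge0$.

The case $\bar r=0$ is that of independent disturbances with law $\mu$. A positive $\bar r$ allows for a mismatch between the data and the mission.

**Assumption 3 (Arbitrary Parametric Uncertainty).** The parameter $q_k\in\mathbb Q$ is any $\mathcal F_k$-measurable variable.

When the state leaves $\mathbb X$, the run ends with a terminal cost $g:\mathbb R^n\setminus\mathbb X\to[0,M]\cup\{\infty\}$. This function is Borel and takes $n_g<\infty$ values. Every function on $\mathbb X$ is extended to $\mathbb R^n$ by $g$. The set $\mathbb F=\{g=\infty\}$ must never be entered. A further Borel set $\mathbb V$ may be entered with conditional probability at most $\epsilon$ at each step.

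For $\alpha,\rho\ge0$, let $\mathbb U^{\alpha,\rho}(x)$ consist of the inputs $u$ such that
$$\mathbf 1_{\mathbb F}^\rho(f(x,u,q,w))=0\ \ \forall w\in\mathbb W,\qquad \mathbb E_\nu\mathbf 1_{\mathbb V}^\rho(f(x,u,q,w))\le\epsilon\tag{3}$$
for all $q\in\mathbb Q$ and $\nu\in\mathcal P_\alpha$. Define
$$G^{\alpha,\rho}h(x,u)=\ell(x,u)+\sup_{q\in\mathbb Q,\ \nu\in\mathcal P_\alpha}\mathbb E_\nu h^\rho(f(x,u,q,w)),$$
$$\mathcal D^{\alpha,\rho}h(x)=\inf_{u\in\mathbb U^{\alpha,\rho}(x)}G^{\alpha,\rho}h(x,u).$$

Fix margins $r,\rho\in(0,1)$ and a residual $\eta\in(0,M]$.

- A **certificate** is a pair of Borel maps $\kappa:\mathbb X\to\mathbb U$ and $h:\mathbb X\to[0,M]$ such that, for all $x\in\mathbb X$,
$$\kappa(x)\in\mathbb U^{\bar r,0}(x),\qquad G^{\bar r,0}h(x,\kappa(x))\le h(x)+\eta.\tag{4}$$
- A **benchmark** is any function $h_*:\mathbb X\to[0,M]$ such that
$$\mathcal D^{\bar r+r,\rho}h_*\le h_*\quad\text{on }\mathbb X.\tag{5}$$

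A benchmark may depend on $\mu$ and need not have any regularity. The algorithm is not given one.

### A. Offline Sampling of Upper Expectations

Let $\psi_\alpha(p)=\sin^2(\min\{\vartheta(p)+\alpha,\pi/2\})$. For a measurable function $\phi:\mathbb W\to\mathbb R$ with finitely many values, put
$$\mathcal E^\alpha\phi=\min_{\mathbb W}\phi+\int_{\min_{\mathbb W}\phi}^{\max_{\mathbb W}\phi}\psi_\alpha(\mu\{\phi>y\})\,dy.$$
Write $\hat{\mathcal E}^\alpha$ for the same expression with $\mu$ replaced by the empirical law of a batch of $N_b$ samples. It is a weighted average of the sorted sampled values and of $\max_{\mathbb W}\phi$.

**Lemma 1 (Upper Expectations).** Let $\phi$ be fixed and take at most $J$ values.

(i) We have $\mathcal E^\alpha\phi=\max_{\nu\in\mathcal P_\alpha}\mathbb E_\nu\phi$. The same holds for $\hat{\mathcal E}^\alpha$ and the ball around the empirical law.

(ii) For $\tau>0$, with probability at least $1-2Je^{-N_b\tau^2}$,
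$$\hat{\mathcal E}^\alpha\phi\le\mathcal E^{\alpha+\tau}\phi\quad\text{and}\quad\mathcal E^\alpha\phi\le\hat{\mathcal E}^{\alpha+\tau}\phi\qquad\text{for all }\alpha\ge0.\tag{6}$$

The proof is in Appendix A.

Partition $\mathbb X$, $\mathbb U$ and $\mathbb Q$ by half-open cubes of side $\min\{\rho,\eta\}/(3L)$. Denote the nonempty cells by $s$, $a$ and $b$ respectively, and choose representatives $x_s,u_a,q_b$. The number of triples $c=(s,a,b)$ is at most
$$Z=\Big(1+\frac{6RL}{\min\{\rho,\eta\}}\Big)^d.$$
For a function $W$ on $\mathbb R^n$, set
$$\phi_c[W](w)=W^{\rho/2}(f(x_s,u_a,q_b,w)),\qquad \bar\ell(s,a)=\inf_{s\times a}\ell.$$
If $(x,u,q)\in s\times a\times b$, then $f(x,u,q,w)$ is within $\rho/3$ of $f(x_s,u_a,q_b,w)$. Hence
$$W(f(x,u,q,w))\le\phi_c[W](w)\le W^\rho(f(x,u,q,w)),\tag{7}$$
and similarly
$$\bar\ell(s,a)\le\ell(x,u)\le\bar\ell(s,a)+\eta/3.\tag{8}$$

A *table* is a real function on $\mathbb X$ that is constant on each cell. Suppose that each $s$ has a nonempty set $\mathbb A(s)$ of input cells, all satisfying $\phi_{(s,a,b)}[\mathbf 1_{\mathbb F}]\equiv0$ for every $b$. With $\gamma=1-\eta/(3M)$, define an operator on tables by
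$$\mathcal T^\alpha W(s)=\min_{a\in\mathbb A(s)}\max_b\Big\{\bar\ell(s,a)+\gamma\,\mathcal E^\alpha\phi_{(s,a,b)}[W]\Big\}.$$
By Lemma 1(i), it is nondecreasing in $W$ and in $\alpha$. For constants $\Delta\ge0$ it satisfies
$$\mathcal T^\alpha(W+\Delta)\le\mathcal T^\alpha W+\gamma\Delta,\tag{9}$$
so it is a contraction.

For a table $h$, let $\mathcal S^\alpha(h)$ be the unique solution $V$ of
$$V=\max\{h,\mathcal T^\alpha V\}.$$
Iterating this monotone contraction from a table $W$ gives the comparison rules
$$\begin{aligned}W\ge\max\{h,\mathcal T^\alpha W\}&\ \Longrightarrow\ W\ge\mathcal S^\alpha(h),\\ W\le\max\{h,\mathcal T^\alpha W\}&\ \Longrightarrow\ W\le\mathcal S^\alpha(h).\end{aligned}\tag{10}$$
The versions computed from batch $j$ are denoted by $\hat{\mathcal E}_j$, $\hat{\mathcal T}_j$ and $\hat{\mathcal S}_j$. They have the same properties.

### B. Bisection Algorithm Based on Offline Sampling

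For a confidence parameter $\delta\in(0,1)$, let
$$K=\Big\lceil\log_2\frac{3M}{\eta}\Big\rceil,\qquad\tau=\frac r{2K+2},\qquad N_b=\Big\lceil\frac1{\tau^2}\ln\frac{4(K+2)Z(Z+n_g)}\delta\Big\rceil.$$
Set $r_j=\bar r+r-2j\tau$, so that $r_0=\bar r+r$ and $r_K=\bar r+2\tau$. Split the samples into batches $0,\dots,K+1$, each of size $N_b$.

**Offline Step.**

1. *Constraints.* Let $\mathbb A(s)$ consist of the cells $a$ such that, for every $b$ and with $c=(s,a,b)$,
$$\phi_c[\mathbf 1_{\mathbb F}]\equiv0,\qquad\hat{\mathcal E}_0^{\bar r+\tau}\phi_c[\mathbf 1_{\mathbb V}]\le\epsilon.$$
Stop without output if some $\mathbb A(s)$ is empty.

2. *Bisection.* Start from the table $h_0=0$. For $j=1,\dots,K$, compute
$$h_j=\min\Big\{\hat{\mathcal S}_j^{\,r_j+\tau}(h_{j-1}),\ h_{j-1}+2^{-j}M\Big\}.\tag{11}$$

3. *Verification.* Put $h=h_K$. For every $s$, find $a(s)\in\mathbb A(s)$ such that
$$\bar\ell(s,a(s))+\max_b\hat{\mathcal E}_{K+1}^{\bar r+\tau}\phi_{(s,a(s),b)}[h]\le h(s)+\tfrac23\eta.\tag{12}$$
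Stop without output if this is impossible. Otherwise return $h$ and the feedback $\kappa(x)=u_{a(s)}$ for $x\in s$.

**Online Implementation.** At each time $k$, measure $x_k$ and apply $u_k=\kappa(x_k)$.

### C. Theoretical Guarantees

We first record what a certificate provides. The three conclusions correspond to the three guarantees of [2].

**Proposition 1 (Closed-Loop Guarantees).** Under Assumptions 1–3, let $(\kappa,h)$ be a certificate, let $x_0\in\mathbb X$, and let $t_e$ be the first exit time from $\mathbb X$ under $\kappa$.

(i) The state never enters $\mathbb F$.

(ii) On the event $\{k<t_e\}$, we have $\mathbb P\{x_{k+1}\in\mathbb V\mid\mathcal F_k\}\le\epsilon$.

(iii) For every $t$, with $t'=\min\{t,t_e\}$,
$$\mathbb E\Big[\sum_{k<t'}\ell(x_k,u_k)+h(x_{t'})\ \Big|\ \mathcal F_0\Big]\le h(x_0)+\eta t.\tag{13}$$
If $g\equiv\infty$, then also $\limsup_{t\to\infty}\frac1t\sum_{k<t}\ell(x_k,u_k)\le\eta$ almost surely.

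**Proof.** Parts (i) and (ii) follow from (3). Before exit, (4) gives
$$\ell(x_k,u_k)+\mathbb E[h(x_{k+1})\mid\mathcal F_k]\le h(x_k)+\eta.$$
Summing proves (13). If $g\equiv\infty$, the state never exits, and
$$\sum_{k<t}\ell(x_k,u_k)\le M+\eta t+\sum_{k<t}\big(h(x_{k+1})-\mathbb E[h(x_{k+1})\mid\mathcal F_k]\big).$$
The last sum is a martingale with bounded increments, so it is $o(t)$ almost surely. $\square$

The next lemma is the core of the argument. A sampled solution need not satisfy the true Bellman inequality, but it lies between two functions that do. That is enough to halve the error bound.

**Lemma 2 (Bisection).** Let $h$ be a table and $\alpha_+\ge\alpha_-\ge0$. Put $V_+=\mathcal S^{\alpha_+}(h)$ and $V_-=\mathcal S^{\alpha_-}(h)$. Suppose that $V_+\le h+\Delta$, and let $\hat V$ be any table with $V_-\le\hat V\le V_+$. Then $h'=\min\{\hat V,h+\Delta/2\}$ satisfies
$$\mathcal S^{\alpha_-}(h')\le\min\{V_+,\ h'+\Delta/2\}.$$

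**Proof.** Consider
$$W=\min\{V_+,\ V_-+\Delta/2\}.$$
Monotonicity and (9) give
$$\mathcal T^{\alpha_-}W\le\mathcal T^{\alpha_+}V_+\le V_+,\qquad \mathcal T^{\alpha_-}W\le\mathcal T^{\alpha_-}V_-+\Delta/2\le V_-+\Delta/2.$$
Thus $\mathcal T^{\alpha_-}W\le W$. Moreover $h'\le W$, because $\hat V\le V_+$ and $h\le V_-$. By (10),
$$\mathcal S^{\alpha_-}(h')\le W\le V_+.$$
Finally, $W\le\min\{h+\Delta,\ \hat V+\Delta/2\}=h'+\Delta/2$. $\square$

We can now state the main result.

**Theorem 1 (Certificates from Offline Samples).** Under Assumptions 1–3, the scheme uses
$$N=(K+2)N_b=O\!\left(\frac{K^3}{r^2}\Big[d\ln\Big(2+\frac{RL}{\min\{\rho,\eta\}}\Big)+\ln\frac{K(1+n_g)}\delta\Big]\right)\tag{14}$$
samples, where $K=\lceil\log_2(3M/\eta)\rceil$. For every law $\mu$, both of the following hold with probability at least $1-\delta$.

(i) If the scheme returns $(\kappa,h)$, this pair is a certificate.

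(ii) If a benchmark exists, the scheme returns a pair, and $h\le h_*$ on $\mathbb X$ for every benchmark $h_*$.

**Proof.**

*Step 1: the sampling event.* For $j=1,\dots,K$, define
$$V_{j,+}=\mathcal S^{r_{j-1}}(h_{j-1}),\qquad V_{j,-}=\mathcal S^{r_j}(h_{j-1}).$$
These tables depend on $\mu$ and on the batches before $j$, but not on batch $j$. For every batch that the scheme reaches, we require (6) for the following functions:

- in batch $0$, all $\phi_c[\mathbf 1_{\mathbb V}]$;
- in batch $j\in\{1,\dots,K\}$, all $\phi_c[V_{j,+}]$ and $\phi_c[V_{j,-}]$ with $a\in\mathbb A(s)$;
- in batch $K+1$, all $\phi_c[h_K]$ with $a\in\mathbb A(s)$.

Each batch involves at most $2Z$ functions, each with at most $Z+n_g$ values. They are fixed once the earlier batches are given. By Lemma 1(ii), the probability that any requirement fails is at most
$$4(K+2)Z(Z+n_g)e^{-N_b\tau^2}\le\delta.$$
Assume from now on that none fails.

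*Step 2: proof of (i).* By (11), $h_{j-1}\le h_j\le h_{j-1}+2^{-j}M$. Hence $0\le h\le M$ on $\mathbb X$.

Take $x\in s$, $q\in b$ and $\nu\in\mathcal P_{\bar r}$. Write $c=(s,a(s),b)$ and $x^+=f(x,\kappa(x),q,w)$. By (7) and the definition of $\mathbb A(s)$, we have $x^+\notin\mathbb F$ for every $w$. By (7), Lemma 1(i) and (6),
$$\nu\{x^+\in\mathbb V\}\le\mathcal E^{\bar r}\phi_c[\mathbf 1_{\mathbb V}]\le\hat{\mathcal E}_0^{\bar r+\tau}\phi_c[\mathbf 1_{\mathbb V}]\le\epsilon.$$
In the same way, $\mathbb E_\nu h(x^+)\le\hat{\mathcal E}_{K+1}^{\bar r+\tau}\phi_c[h]$. Together with (8) and (12), this proves (4).

*Step 3: transfer of a benchmark to the cells.* Let $h_*$ be any benchmark, and define the table $W_*(s)=\inf_{x\in s}h_*(x)$. Fix $x\in s$. By (5), the set $\mathbb U^{r_0,\rho}(x)$ is nonempty. Let $u$ belong to it, and let $a$ be the cell of $u$.

For every $b$, (3) and (7) give $\phi_c[\mathbf 1_{\mathbb F}]\equiv0$. With (6) and Lemma 1(i) they also give
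$$\hat{\mathcal E}_0^{\bar r+\tau}\phi_c[\mathbf 1_{\mathbb V}]\le\mathcal E^{r_0}\phi_c[\mathbf 1_{\mathbb V}]\le\epsilon.$$
Thus $a\in\mathbb A(s)$, and the scheme passes its first step. By (7), (8), Lemma 1(i) and $W_*\ge0$,
$$\mathcal T^{r_0}W_*(s)\le G^{r_0,\rho}h_*(x,u).$$
Taking the infimum over $u$, and then over $x\in s$, gives $\mathcal T^{r_0}W_*\le W_*$. By (10),
$$\mathcal S^{r_0}(h_0)\le W_*\le M.\tag{15}$$

*Step 4: the bisection invariant.* We claim that, for $j=0,\dots,K$,
$$\mathcal S^{r_j}(h_j)\le\min\{W_*,\ h_j+2^{-j}M\}.\tag{16}$$
The case $j=0$ is (15). Suppose that the claim holds for $j-1$. Since $r_{j-1}=r_j+2\tau$, (6) gives
$$\hat{\mathcal T}_j^{r_j+\tau}V_{j,+}\le\mathcal T^{r_{j-1}}V_{j,+},\qquad\mathcal T^{r_j}V_{j,-}\le\hat{\mathcal T}_j^{r_j+\tau}V_{j,-}.$$
The rules (10) for the sampled operator then give
$$V_{j,-}\le\hat{\mathcal S}_j^{r_j+\tau}(h_{j-1})\le V_{j,+}.$$
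Lemma 2 with $\Delta=2^{-(j-1)}M$ proves (16) for $j$.

*Step 5: the verification succeeds.* Put $V=\mathcal S^{r_K}(h)$. By (16), we have $h\le V\le W_*\le h_*$ and
$$\mathcal T^{r_K}h\le\mathcal T^{r_K}V\le V\le h+\eta/3.$$
For $a\in\mathbb A(s)$ we have $0\le\phi_c[h]\le M$, so (6) gives
$$\hat{\mathcal E}_{K+1}^{\bar r+\tau}\phi_c[h]\le\mathcal E^{r_K}\phi_c[h]\le\gamma\,\mathcal E^{r_K}\phi_c[h]+\eta/3.$$
A cell attaining the minimum in $\mathcal T^{r_K}h(s)$ therefore satisfies (12). The event of Step 1 does not depend on $h_*$, so (ii) holds for all benchmarks at once. $\square$

To compare with [1], [2], take $\bar r=0$ and $r=\sqrt\epsilon/2$. By (2), a violation probability of $\epsilon/4$ under $\mu$ is at most $\epsilon$ throughout $\mathcal P_r$. The sample size (14) is then $\tilde O(d/\epsilon)$, the order used there for a single chance constraint.

Step 2 applies to every input in every cell of $\mathbb A(s)$ that passes (12). These inputs can therefore serve as a first-step constraint for any online optimizer, and Proposition 1 remains valid.

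## III. Application to Long and Low-Risk Missions

Throughout this section, Assumptions 1–3 hold with $\bar r=0$.

Iterating $\mathcal D^{\alpha,\rho}$ gives the dynamic-programming values of a game. After seeing the input, the opponent chooses $q$ and a law in $\mathcal P_\alpha$. After seeing the disturbance, it perturbs the state by less than $\rho$. By backward induction, no causal controller that meets the constraints has a smaller worst-case expected cost in this game, even if it knows $\mu$. The opponent has measurable near-optimal replies because $h^\rho$ is lower semicontinuous. The first two applications compare with these values.

### A. Average Cost over an Infinite Horizon

Let $g\equiv\infty$ and $0\le\ell\le1$; for example, $\ell$ may be normalized fuel use. Suppose that $\mathbb U^{r,\rho}(x)\ne\emptyset$ for all $x\in\mathbb X$, so that $\mathbb X$ plays the role of the invariant set in [2]. Define
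$$V_0=0,\qquad V_{j+1}=\mathcal D^{r,\rho}V_j,\qquad\lambda_T=\frac1T\sup_{x\in\mathbb X}V_T(x).$$

**Proposition 2 (Near-Optimal Asymptotic Bound).** Fix $T\ge1$ and $\eta\in(0,1]$. From $\tilde O(d/r^2)$ samples, with polylogarithmic dependence on $T/\eta$, one obtains with probability at least $1-\delta$ a stationary feedback with the following properties. From every $x_0\in\mathbb X$, it keeps the state in $\mathbb X$, meets the chance constraint at all times, and satisfies
$$\limsup_{t\to\infty}\frac1t\sum_{k<t}\ell(x_k,u_k)\le\lambda_T+2\eta\quad\text{almost surely}.$$

**Proof.** We use a standard construction from nonlinear Perron–Frobenius theory [22]. The function
$$h_*=T+\min_{0\le j<T}(V_j-j\lambda_T)$$
takes values in $[0,T]$. The operator $\mathcal D^{r,\rho}$ is monotone. It commutes with adding constants, because admissible successors stay in $\mathbb X$. Since $V_T-T\lambda_T\le0=V_0$,
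$$\mathcal D^{r,\rho}h_*\le\lambda_T+T+\min_{1\le j\le T}(V_j-j\lambda_T)\le\lambda_T+h_*.$$
Thus $h_*$ is a benchmark for the cost $\ell-\lambda$ whenever $\lambda\ge\lambda_T$.

Run the scheme with $M=T$ for each $\lambda\in\{0,\eta,\dots,\lceil1/\eta\rceil\eta\}$. Use the same samples in all runs, with confidence parameter $\delta/(\lceil1/\eta\rceil+1)$. By Theorem 1, the smallest $\lambda$ that gives an output is at most $\lambda_T+\eta$. Proposition 1 applied to that output proves the claim. $\square$

### B. Docking with a Deadline

Let $\mathbb X$ be the approach corridor, and let $\mathbb X_D$ be a Borel docking set disjoint from it. The mission succeeds if the state first leaves $\mathbb X$ by time $T$ and does so into $\mathbb X_D$.

Take $\ell=0$, $\mathbb V=\emptyset$ and $g=1-\mathbf 1_{\mathbb X_D}$. On $\mathbb X$, define the optimal failure probabilities by
$$V_{T,\alpha}=1,\qquad V_{k,\alpha}=\mathcal D^{\alpha,\rho}V_{k+1,\alpha}.$$

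**Proposition 3 (Mission Risk).** Fix $\eta\in(0,1]$. From $\tilde O(d/r^2)$ samples, with polylogarithmic dependence on $T/\eta$, one obtains a time-varying feedback and a computed bound $\hat J$. With probability at least $1-\delta$, for all $x_0\in\mathbb X$,
$$\mathbb P\{\text{failure}\mid\mathcal F_0\}\le\hat J(x_0)\le V_{0,r}(x_0)+\eta.\tag{17}$$
Moreover, for every $\theta>0$,
$$V_{0,r}\le(1+\theta)V_{0,0}+2(1+1/\theta)\,Tr^2\ln(e/r^2).\tag{18}$$

**Proof.** Append the time $k$ to the state, and assign terminal cost one to $(T,x)$ for $x\in\mathbb X$. The time is neither perturbed nor quantized. The only change in Section II is that $Z$ is multiplied by $T$.

The function $h_*(k,x)=V_{k,r}(x)$ is a benchmark. Run the scheme with $M=1$ and residual $\eta/T$, and put $\hat J(x)=h(0,x)+\eta$. Theorem 1 and (13) give (17). Inequality (18) is proved in Appendix B. $\square$

Inequality (18) bounds the price of the margin $r$ for any plant. Given $\theta,p\in(0,1]$, it shows that $\tilde O(Td/(\theta^2p))$ samples suffice for $\hat J\le(1+\theta)V_{0,0}+\theta p$. The next result shows that the price can be much smaller.

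### C. Failure Rates below the Reciprocal of the Sample Size

Let $g\equiv1$ and $\mathbb V=\emptyset$, so that leaving $\mathbb X$ is a failure.

**Proposition 4 (Rare Failures).** Let $0<\omega<1\le\Gamma$ and $0<\beta\le1$. Suppose that some unknown $h_*:\mathbb X\to[0,1]$ has the following property. For every $x\in\mathbb X$ there is an input $u$ such that, for all $q$,
$$\mathbb E_\mu h_*^\rho(f(x,u,q,w))\le\omega^2(h_*(x)+\beta),\qquad\sup_{w\in\mathbb W}h_*^\rho(f(x,u,q,w))\le\Gamma^2(h_*(x)+\beta).$$
Then $\tilde O(d\,\Gamma^2/(1-\omega)^2)$ samples, with polylogarithmic dependence on $1/\beta$, give with probability at least $1-\delta$ a stationary feedback and a table $h\le h_*$ such that
$$\mathbb P\{t_e\le t\mid\mathcal F_0\}\le h(x_0)+2\beta t\qquad\text{for all }t\text{ and all }x_0\in\mathbb X.$$

**Proof.** Let $\phi\ge0$ be bounded and measurable, and let $\nu\in\mathcal P_r$. Apply (2) to the events $\{\phi>y\}$. Minkowski's inequality in $L^2([0,\sup\phi])$ then gives
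$$\sqrt{\mathbb E_\nu\phi}\le\sqrt{\mathbb E_\mu\phi}+r\sqrt{\sup\phi}.$$
For $r=(1-\omega)/\Gamma$, the hypotheses therefore imply $\mathbb E_\nu h_*^\rho(f)\le h_*(x)+\beta$. So $h_*$ is a benchmark for $\ell\equiv-\beta$. Apply Theorem 1 with $M=1$ and $\eta=\beta$, and then (13). $\square$

As an example, take $x^+=x+u+w$ with $|u|\le\frac12$, $\mathbb W=[-1,1]$ and $\mathbb X=[-R,R]$, where $R\ge3$. The disturbance can overpower the input, so no nonempty bounded robust control invariant set exists.

Suppose that $\mu$ has mean zero. Hoeffding's lemma gives $\mathbb E_\mu e^{w/2}\le e^{1/8}$. Treating $|x|\ge\frac32$ and $|x|<\frac32$ separately, the hypotheses hold with $u=-\frac12\operatorname{sgn}x$ and
$$h_*(x)=e^{(|x|-R)/2},\quad\rho=\tfrac18,\quad\omega^2=e^{-1/16},\quad\Gamma^2=e,\quad\beta=e^{(3-R)/2}.$$
At fixed confidence, $O(R^4)$ samples thus certify a failure rate of order $e^{-R/2}$. The scheme is told neither the mean of $\mu$ nor the form of $h_*$.

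## IV. Limits of Offline Sampling

The leading factor in (14) cannot be improved in $n$, $m$ or $r$, even for linear plants.

**Proposition 5 (Lower Bound).** Let $n,m\ge1$, $0<\rho,\eta\le r\le1/48$ and $\delta\le1/10$. There is a linear plant with random coefficients, with $R=L=M=1$, $\bar r=0$ and no parameter $q$, on which any algorithm with the guarantees (i) and (ii) of Theorem 1 needs
$$N>\frac{n+m}{3456\,r^2}$$
samples.

One might try to omit the bisection: solve the sampled robust Bellman equation $\hat V=\hat{\mathcal T}^\alpha\hat V$ once, using all the data, and apply the minimizing inputs. We call this *direct reuse*. It can fail even when $\alpha$ is a constant.

**Proposition 6 (Failure of Direct Reuse).** Let $N\ge200$ and $\gamma=1-1/(10N)$. There is a finite plant with $2(N^4+1)$ states, two inputs, costs in $\{0,1\}$ and an initial state $x_0$ for which the optimal discounted cost is at most $0.5/(1-\gamma)$, and the following holds. With probability at least $0.9$, for every $\alpha\in[0,0.1]$, direct reuse of $N$ samples reports $\hat V(x_0)\le0.7/(1-\gamma)$, while its controller has true discounted cost at least $0.99/(1-\gamma)$.

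Both propositions are proved in Appendix C.

## V. Conclusions

For a known Lipschitz plant with measured state, $\tilde O(d/r^2)$ offline disturbance samples suffice to match any bounded Lyapunov certificate that has a distributional margin $r$ and a small state margin. The same sample certifies a chance constraint, and the parameters may vary arbitrarily within their bounds. For fixed $r$, long horizons and small risks cost only logarithmic factors.

The result settles the order of the data requirement in $n$, $m$ and $r$, up to logarithms. It does not give a tractable design in high dimension. The scheme solves finite fixed-point problems of size exponential in $d$, and it must determine which cells are reachable over $\mathbb W$. It remains open whether the factor $K^3$ can be removed, and whether convex plants admit an implementation without a grid.

## Appendix A: Proof of Lemma 1

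(i) If $\nu\in\mathcal P_\alpha$, then $\nu\{\phi>y\}\le\psi_\alpha(\mu\{\phi>y\})$ for all $y$. Integrating gives $\mathbb E_\nu\phi\le\mathcal E^\alpha\phi$.

For the converse, note that $\psi_\alpha$ is continuous, nondecreasing and concave, with $\psi_\alpha(1)=1$. Indeed, its derivative at $\sin^2\theta$ is
$$\frac{\sin2(\theta+\alpha)}{\sin2\theta}=\cos2\alpha+\sin2\alpha\cot2\theta\tag{19}$$
for $\theta+\alpha<\pi/2$, and zero afterwards.

Let $w\sim\mu$. By breaking ties at random, construct a uniform variable $U$ on $(0,1)$ such that $\{\phi(w)>y\}=\{U<\mu\{\phi>y\}\}$ almost surely for all $y$. Let $w^*$ maximize $\phi$, and define the law
$$\nu(E)=\psi_\alpha(0)\mathbf 1_E(w^*)+\mathbb E[\psi_\alpha'(U)\mathbf 1_E(w)].$$
Since $\psi_\alpha'$ is nonincreasing,
$$\nu(E)\le\psi_\alpha(0)+\int_0^{\mu(E)}\psi_\alpha'(p)\,dp=\psi_\alpha(\mu(E)).$$
Applying this to $E$ and to its complement shows that $\nu\in\mathcal P_\alpha$. Equality holds for $E=\{\phi>y\}$ whenever $y<\max\phi$. Hence $\mathbb E_\nu\phi=\mathcal E^\alpha\phi$. The argument applies to any law in place of $\mu$.

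(ii) By Jensen's inequality, the relative entropy of two Bernoulli laws satisfies
$$\operatorname{kl}(p',p)\ge-2\ln\cos(\vartheta(p')-\vartheta(p))\ge(\vartheta(p')-\vartheta(p))^2.$$
By Chernoff's bound, the empirical frequency $\hat p$ of an event of probability $p$ therefore satisfies $|\vartheta(\hat p)-\vartheta(p)|\le\tau$, except with probability at most $2e^{-N_b\tau^2}$. There are at most $J$ nonempty events $\{\phi>y\}$. If the estimate holds for all of them, comparing the integrands gives (6). $\square$

## Appendix B: Proof of Inequality (18)

Let $\nu\in\mathcal P_r$. We first bound $H^2=\int(\sqrt{d\nu}-\sqrt{d\mu})^2$ by a reverse data-processing argument of the kind used in [23].

Put $\xi=\max\{0,1-\sqrt{d\mu/d\nu}\}$ where the density of $\nu$ is positive, and $\xi=0$ elsewhere. For $E=\{\xi>y\}$ we have $\mu(E)\le(1-y)^2\nu(E)$. By (2), it follows that $\nu(E)\le r^2/y^2$. The region where $\nu$ has the larger density thus contributes
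$$\int\xi^2d\nu\le\int_0^12y\min\{1,r^2/y^2\}\,dy=r^2\ln(e/r^2)$$
to $H^2$. By symmetry, $H^2\le2r^2\ln(e/r^2)$.

Let $Y$ be a measurable function of $w$ with values in $[0,1]$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\nu\frac1{1+\theta Y}\cdot\mathbb E_\mu(1+\theta Y)\ge(1-H^2/2)^2\ge1-H^2.$$
Define $\Psi(y)=(1+1/\theta)\big(1-\frac1{1+\theta y}\big)$. The last inequality implies
$$\mathbb E_\nu\Psi(Y)\le\Psi(\mathbb E_\mu Y)+C,\qquad C=2(1+1/\theta)r^2\ln(e/r^2).$$

The function $\Psi$ is continuous and increasing, and it fixes $0$ and $1$. It therefore commutes with the infima and suprema in the recursion and preserves the terminal values. Backward induction gives
$$V_{k,r}\le\Psi(V_{k,0})+(T-k)C.$$
Since $\Psi(y)\le(1+\theta)y$, this proves (18). $\square$

## Appendix C: Proofs for Section IV

**Proof of Proposition 5.** We use Assouad's method. Let $d=n+m$, $z=(x,u)\in[-1,1]^d$ and $\Delta=24r\le\frac12$.

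The disturbance is $w=(i,\varsigma,v)$. The index $i$ is uniform on $\{1,\dots,d\}$. Given $i$, the sign $\varsigma\in\{\pm1\}$ has mean $\Delta\sigma_i$, where $\sigma\in\{\pm1\}^d$ is unknown. The variable $v$ is independent and uniform on $[-1,1]$. With $e_1$ the first unit vector, set
$$f=(4+\varsigma z_i+v)e_1,\qquad g(y)=\mathbf 1\{y_1>4\},\qquad\ell=0,\qquad\mathbb V=\emptyset.$$
The run ends after one step, even under perturbation. Its expected cost is
$$p(z)=\tfrac12+\tfrac{\Delta}{2d}\langle\sigma,z\rangle.$$
The perturbation raises this by at most $\rho/2$, and a change of law within $\mathcal P_r$ raises it by at most $r$. Hence $h_*(x)=\min_up(x,u)+2r$ is a benchmark.

Given an output $(\kappa,h)$, let $\hat x$ minimize $h$ over $\{\pm1\}^n$, and put $\hat z=(\hat x,\kappa(\hat x))$. If there is no output, put $\hat z=0$. With probability at least $0.9$,
$$p(\hat z)\le h(\hat x)+\eta\le p(-\sigma)+3r.$$
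In that case $Y=1+\langle\sigma,\hat z\rangle/d$ is at most $\frac14$. Since $Y\le2$ always, we get $\mathbb EY\le0.45$ for every $\sigma$.

Changing one coordinate of $\sigma$ gives a relative entropy per sample of
$$\frac\Delta d\ln\frac{1+\Delta}{1-\Delta}\le\frac{3\Delta^2}d.$$
Suppose that $N\le d/(6\Delta^2)=d/(3456r^2)$. By Pinsker's inequality, the two sample laws are then within total variation distance $\frac12$. For uniformly random $\sigma$, this gives $\mathbb E[\sigma_i\hat z_i]\ge-\frac12$ for every $i$. Hence $\mathbb EY\ge\frac12$, a contradiction. $\square$

**Proof of Proposition 6.** The disturbance is $0$ with probability $\frac12$, and is otherwise uniform on $\{1,\dots,N^4\}$. The state $(i,y)$ consists of a stored label $i\in\{0,\dots,N^4\}$ and a bit $y$, which is the stage cost. The two inputs act as follows:

- *wait* leads to $(i,\mathbf 1\{w\notin\{0,i\}\})$;
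- *draw* leads to $(w,1)$.

Let $x_0=(0,0)$. Always waiting costs at most $0.5/(1-\gamma)$.

Let $\hat p$ be the fraction of nonzero samples. With probability at least $1-2e^{-N/50}-N^{-2}\ge0.9$, these samples are distinct and $\hat p\in[0.4,0.6]$. Assume this, and call their labels *seen*. Put
$$p_1=\psi_\alpha(\hat p-1/N),\qquad p_2=\psi_\alpha(\hat p),\qquad p_3=\psi_\alpha(1-\hat p).$$
All three are at most $0.7$. By (19), $\psi_\alpha'\ge0.9$ on $(0,0.6]$, so $p_2-p_1\ge0.9/N$.

We claim that $\hat V(i,y)=y+v$ for seen labels and $\hat V(i,y)=y+v+\Delta$ for all others, where
$$v=\frac{\gamma p_1}{1-\gamma},\qquad\Delta=\frac{\gamma(1-p_1)}{1-\gamma p_3}\in(0,4).$$
Substitute this function into $\hat{\mathcal T}^\alpha$ and omit the current cost $y$. The possible values are as follows.

- Drawing gives $\gamma(1+v+p_3\Delta)=v+\Delta$.
- Waiting at a seen label gives $\gamma(p_1+v)=v$.
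- Waiting at any other label gives $\gamma(p_2+v+\Delta)$. This exceeds $v+\Delta$, because $(1-\gamma)\Delta<0.4/N<\gamma(p_2-p_1)$.

The claim follows from uniqueness of the fixed point. The last inequality also gives
$$\hat V(x_0)=v+\Delta<\frac{\gamma p_2}{1-\gamma}\le\frac{0.7}{1-\gamma}.$$

The resulting controller draws until it obtains a seen label. Under the true law, each draw does so with probability at most $N^{-3}$. Its discounted cost is therefore at least
$$\sum_{k\ge1}\gamma^k(1-kN^{-3})\ge\frac{\gamma-10N^{-2}}{1-\gamma}\ge\frac{0.99}{1-\gamma}.\qquad\square$$

## References

[1] M. Lorenzen, F. Dabbene, R. Tempo, and F. Allgöwer, "Stochastic MPC with offline uncertainty sampling," *Automatica*, vol. 81, 2017.

[2] M. Mammarella, M. Lorenzen, E. Capello, H. Park, F. Dabbene, G. Guglieri, M. Romano, and F. Allgöwer, "An offline-sampling SMPC framework with application to automated space maneuvers," arXiv:1803.01652, 2018.

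[3] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[4] S. Prajna, A. Jadbabaie, and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[5] M. Mammarella, V. Mirasierra, M. Lorenzen, T. Alamo, and F. Dabbene, "Chance constrained sets approximation: A probabilistic scaling approach," arXiv:2101.06052, 2021.

[6] T. Wu, C.-H. L. Ong, and B. Xue, "PAC infinite-time safety guarantees for stochastic systems with unknown probabilistic distributions," arXiv:2611.28676, 2026.

[7] G. N. Iyengar, "Robust dynamic programming," *Math. Oper. Res.*, vol. 30, 2005.

[8] A. Nilim and L. El Ghaoui, "Robust control of Markov decision processes with uncertain transition matrices," *Oper. Res.*, vol. 53, 2005.

[9] I. Yang, "Wasserstein distributionally robust stochastic control: A data-driven approach," *IEEE Trans. Autom. Control*, vol. 66, 2021.

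[10] T. Badings et al., "Robust control for dynamical systems with non-Gaussian noise via formal abstractions," *J. Artif. Intell. Res.*, vol. 76, 2023.

[11] W. B. Haskell, R. Jain, and D. Kalathil, "Empirical dynamic programming," *Math. Oper. Res.*, vol. 41, 2016.

[12] J. Milz and A. Shapiro, "Central limit theorems for sample average approximations in stochastic optimal control," arXiv:2508.01942, 2025.

[13] A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye, "Near-optimal time and sample complexities for solving Markov decision processes with a generative model," in *NeurIPS*, 2018.

[14] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Truncated variance reduced value iteration," arXiv:2405.12952, 2024.

[15] M. Zurek and Y. Chen, "Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL," arXiv:2611.19566, 2026.

[16] "Optimal model-free sample complexity for time-homogeneous MDPs," arXiv:2612.20059, 2026.

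[17] A. Sidford, M. Wang, L. F. Yang, and Y. Ye, "Solving discounted stochastic two-player games with near-optimal time and sample complexity," in *AISTATS*, 2020.

[18] S. Wang, "Premium calculation by transforming the layer premium density," *ASTIN Bull.*, vol. 26, 1996.

[19] J. Duchi and H. Namkoong, "Variance-based regularization with convex objectives," *J. Mach. Learn. Res.*, vol. 20, 2019.

[20] H. Lam, "Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization," *Oper. Res.*, vol. 67, 2019.

[21] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[22] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Trans. Amer. Math. Soc.*, vol. 356, 2004.

[23] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inf. Theory*, vol. 70, 2024.
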